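\documentclass[pra,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Ord}[1]{\mathcal{O}\left( #1 \right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Rot}{\mathsf{R}}
\newcommand{\Mul}{\mathsf{M}}

\theoremstyle{plain}
\newtheorem{oracle}{Data Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Almost optimal quantum query bounds for oblivious hedging with separate loss oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hedging problem, a player selects one of $N$ strategies in each of $T$ rounds and is compared with the best single strategy. Rebentrost et al.\ studied a quantum version in which each round supplies its own reusable oracle, so that strategies can be addressed in superposition but rounds cannot. Their algorithm makes about $T^2\sqrt N$ queries. For losses fixed in advance, we obtain expected regret $\Ord{\sqrt{T\log N}}$ with
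$T+N^{1/3}T^{5/6}+\sqrt{NT}$
queries, up to a factor $T^\gamma\,\mathrm{polylog}(NT)$ for any constant $\gamma>0$. For $T\gg\log N$, the first and last terms are necessary up to logarithms. So is the middle term if the order of the oracle calls does not depend on the data, as in our algorithm. Hence for $N\geq T^2$ superpositions over rounds give almost no advantage. We also show that best-arm identification with reusable oracles and gap $\epsilon$ takes $\widetilde\Theta(\sqrt N/\epsilon)$ queries when $N\geq\epsilon^{-4}$. The main tool reorders amplitude amplification so that calls to the same oracle become consecutive. All bounds count queries, not gates.
\end{abstract}

\maketitle

\section{Introduction}

Multiplicative weight updates underlie quantum speedups for semidefinite programs, zero-sum games, and supervised learning \cite{BS17,vAG19,RHR21}. The data for such algorithms often form a table, with one index for $N$ strategies or features and one for $T$ rounds or examples. The speedup in $N$ comes from a superposition over the first index. Savings in the accuracy come from amplitude estimation \cite{BHMT02}, which uses a superposition over the second index. That is an additional assumption. Data arriving at different times come with different oracles, and the direct way to address $T$ of them coherently is to call all $T$.

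Rebentrost, Hamoudi, Ray, Wang, Yang, and Santha \cite{RHR21} formulated quantum online learning without this assumption. Each round delivers an oracle for its own loss vector, and old oracles may be called again. They matched the regret $\Ord{\sqrt{T\log N}}$ of the Hedge algorithm \cite{FS97} with $\tOrd{T^2\sqrt N}$ queries, compared with $NT$ classically. The gain in $N$ thus came with a loss in $T$. The dynamic Gibbs sampler of Bouland et al.\ \cite{BGJ23} runs $T$ steps of Hedge with $\tOrd{T^{5/4}\sqrt N}$ queries, but it needs a \emph{joint} oracle that accepts superpositions over both indices.

The same distinction arises for identifying the best of $N$ arms with gap $\epsilon$. With coherent access to the randomness, the cost is $\widetilde\Theta(\sqrt N/\epsilon)$ \cite{WYLC21}. Buchholz, K\"ubler, and Sch\"olkopf \cite{BKS23} considered one reusable oracle per realization of the rewards. They gave an algorithm with about $\sqrt N/\epsilon^2$ queries and left open whether it is optimal. There is a natural reason to expect so: a test of one arm involves $1/\epsilon^2$ different oracles, and a search seems to need $\sqrt N$ tests.

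In this work, we show that both problems are governed by the function
\begin{equation}\label{eqC}
C(N,\epsilon):=\frac1{\epsilon^2}+\frac{N^{1/3}}{\epsilon^{5/3}}+\frac{\sqrt N}{\epsilon}.
\end{equation}
For every loss sequence fixed in advance, we achieve expected regret $\sqrt{T\ln(eN)/2}+1$ with
\[
\tOrd{T^\gamma\left(T+N^{1/3}T^{5/6}+\sqrt{NT}\right)}
\]
queries, for any constant $\gamma>0$ (Theorem \ref{thmHedge}). The sum in parentheses is $C(N,T^{-1/2})$. For $N\geq T^2$, which includes the regime emphasized in Ref.~\cite{RHR21}, this is an almost quadratic speedup in both $N$ and $T$. The best arm is found with $\tOrd{C(N,\epsilon)}$ queries (Corollary \ref{corArm}), so the bound $\sqrt N/\epsilon^2$ is not optimal.

We prove matching lower bounds, up to logarithms (Theorem \ref{thmLower}). For hedging they require $T\gg\log N$. The first and last terms of Eq.~(\ref{eqC}) hold for all algorithms with separate oracles. The middle term dominates for $\epsilon^{-1}<N<\epsilon^{-4}$. We prove it for algorithms whose order of oracle calls is independent of the data, which includes ours. As a further application, the query cost $\tOrd{\lambda^6\sqrt N/\epsilon^7}$ of the Quantum Sparsitron \cite{RHR21} for weight norm $\lambda$ improves to $\tOrd{\lambda^3\sqrt N/\epsilon^2}$ when $N\geq(\lambda/\epsilon)^4$ (Corollary \ref{corGLM}). We do not claim corresponding gate counts.

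The main idea is as follows. To test a strategy, each oracle only has to contribute a rotation by an angle $\theta\approx1/\sqrt T$. About $1/\theta$ such rotations can be merged into a few queries \cite{CGM09,BCC14}, provided that no other oracle is called in between. We therefore run $\rho$ searches in parallel, from a stored state that every oracle step leaves invariant. Only a few copies deviate from this state at any time. An inner Grover search applies a step to exactly these copies, with about $\sqrt\rho$ consecutive small rotations from one oracle. The stored state is a history state \cite{KSV02}. With the usual orthogonal clock, each time would carry weight only $1/T$. We use overlapping clock states, for which every time has inverse poly-logarithmic weight.

The balance between a stored state and $\sqrt\rho$ updates is familiar from quantum walks \cite{Amb07,MNRS11}, and invariant auxiliary states are central to transducers \cite{BJY24}. The clock borrows the dyadic decomposition used in private counting \cite{DNPR10}. Our classical reduction uses the idea of Peng and Zhang \cite{PZ23} that a weaker learner can limit the losses seen by a stronger one. Asi, Feldman, and Kale \cite{AFK26} showed that poly-logarithmically many subscriptions to experts suffice against oblivious losses. Here we have to control a different resource, namely the total number of rounds on which the samples depend. The lower bounds combine the hybrid and adversary methods \cite{BBBV97,Amb02} on a purified random input; see also Ref.~\cite{Bel19}.

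Regarding notation, $[N]=\{1,\dots,N\}$ with $N\geq2$, and $\Lambda:=\ln(eN)$. The notation $\tOrd{\cdot}$ hides poly-logarithmic factors in all parameters. Their degree may depend on $\gamma$. An operator or state is \emph{known} if it is determined by the classical information that the algorithm already has. Known operations cost no queries.

\section{Classical Hedge algorithms}

\subsection{Original algorithm}

Loss vectors $l^{(1)},\dots,l^{(T)}\in[0,1]^N$ are fixed before the game. In round $t$, the player selects $j^{(t)}$ and then obtains access to $l^{(t)}$. With $L_j:=\sum_t l^{(t)}_j$, the \emph{regret} is
\[
\E\sum_{t=1}^T l^{(t)}_{j^{(t)}}-\min_j L_j .
\]
Hedge with rate $\eta$ selects a strategy with probability proportional to its weight and then multiplies each weight by $e^{-\eta l_j^{(t)}}$. Applying Hoeffding's lemma in each round gives the following.

\begin{fact}[\cite{FS97,CL06}]\label{factHedge}
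Over $W$ rounds, Hedge with rate $\eta>0$ and positive initial weights $w_j$ has expected loss at most
\[
-\frac1\eta\ln\frac{\sum_jw_je^{-\eta L_j}}{\sum_jw_j}+\frac{\eta W}8 .
\]
\end{fact}

A \emph{Gibbs sample} of rate $\eta$ for a set $S$ of rounds is an index $j$ drawn with probability proportional to $\exp(-\eta\sum_{t\in S}l_j^{(t)})$. Our quantum sampler has a cost proportional to $|S|$. We thus want each round to enter only a few samples.

\subsection{Hedging from few samples}

Algorithm \ref{algHedge} draws samples only at the beginning of $K$ blocks. The samples may miss a strategy that becomes good during a block. A recursive copy, the \emph{guard}, protects against this event.

\begin{figure}
\begin{algorithm}[H]
\caption{Hedge from few samples}\label{algHedge}
\begin{algorithmic}[1]
\Require Window of $W$ rounds, rate $\eta$, integer $K$.
\If{$W\leq K$}
\State In each round, play a Gibbs sample of rate $\eta$ for the earlier rounds of the window.
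\Else
\State Split the window into at most $K$ blocks of length at most $\lceil W/K\rceil$.
\For{each block}
\State Draw $2K$ independent Gibbs samples of rate $\eta$ for the earlier blocks of the window.
\State Start the guard, an independent copy of this algorithm on the block with rate $2\Lambda\eta$.
\State During the block, play Hedge with rate $\eta$ on the samples (initial weight $1$ each) and the guard (initial weight $e$).
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Regret bound]\label{thmClassical}
Let $K\geq8\Lambda^2$ and $\eta^2W\leq8\Lambda$. Then Algorithm \ref{algHedge} has regret at most $2\Lambda/\eta$ on its window. All recursive calls satisfy the same conditions.
\end{theorem}

\begin{proof}
We use induction on $W$. For $W\leq K$, the bound follows from Fact \ref{factHedge}. Otherwise, a block has length at most $2W/K$, and $(2\Lambda\eta)^2\cdot2W/K\leq\eta^2W$. Hence the guard satisfies the conditions and has regret at most $1/\eta$.

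Fix a block of length $W'$. Let $X_j:=\exp(-\eta\sum_t l_j^{(t)})$, with the sum over the block, and let $\mu$ be the mean of $X_j$ under the distribution of the samples. Let $S$ be the sum of $X_j$ over the $2K$ samples, and let $G$ be the loss of the guard, which is independent of $S$. By Fact \ref{factHedge}, the expected loss in the block is at most
\[
-\frac1\eta\,\E\ln\frac{S+e^{1-\eta G}}{2K+e}+\frac{\eta W'}8 .
\]
The function $\ln(S+e^{1-\eta G})$ is convex in $G$, and the regret bound of the guard says $e^{1-\eta\E G}\geq X_{\max}$. Therefore
$\E\ln(S+e^{1-\eta G})\geq\E\ln(S+X_{\max})$.
For one more independent sample $j_0$, symmetry gives
\[
\E\frac{\mu}{S+X_{\max}}\leq\E\frac{X_{j_0}}{S+X_{j_0}}=\frac1{2K+1}.
\]
By Jensen's inequality, $\E\ln(S+X_{\max})\geq\ln((2K+1)\mu)$. Since $\ln\frac{2K+e}{2K+1}\leq\frac1K$, the expected loss in the block is at most
\[
-\frac{\ln\mu}\eta+\frac1{\eta K}+\frac{\eta W'}8 .
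\]
The product of $\mu$ over the blocks is $\frac1N\sum_je^{-\eta L_j}$, where $L_j$ is the loss on the window. Summing gives regret at most $\Lambda/\eta+\eta W/8\leq2\Lambda/\eta$.
\end{proof}

\section{Quantum minimum finding with separate oracles}

\subsection{Quantum data input model}

We use the input model of Ref.~\cite{RHR21}.

\begin{oracle}[Separate loss oracles]\label{inputLoss}
Each loss is a finite bit string. After round $t$, the algorithm may call the unitary
$U_t\ket j\ket z=\ket j\ket{z\oplus l^{(t)}_j}$
at any time. One call to one $U_t$ is one query. The index $t$ of a query is classical.
\end{oracle}

The \emph{schedule} of an algorithm is the sequence of indices $t$ of its queries. It is \emph{fixed} if it is chosen before the first query, possibly at random. All other operations may still depend on measurement outcomes.

Let $H_t:=\sum_jl_j^{(t)}\proj j$. A \emph{weak query} to round $t$ is a gate $\exp(iH_t\otimes Z)$, where $Z$ is a known Hermitian operator on other registers. Its \emph{strength} is $\Vert Z\Vert$. By Fact \ref{factWeak} in Appendix \ref{appSub}, known unitaries and weak queries to a single round with total strength $\sigma$ can be implemented together with $\tOrd{1+\sigma}$ queries.

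\subsection{Amplitude amplification in batches}

Consider a circuit with known initial state $\psi_0$ and states $\psi_\tau=V_\tau\psi_{\tau-1}$ for $\tau\in[n]$. Each $V_\tau$ is a known unitary times one weak query of strength at most $\theta$. The round of this query may depend on $\tau$.

A \emph{clock} is a list of known unit vectors $d_0,\dots,d_n$ in an additional register such that $\langle d_{\tau-1}|d_\tau\rangle=0$ for all $\tau$. Other pairs need not be orthogonal. A unit vector $\Psi$ is a \emph{history state} with amplitude $c\in(0,1]$ and error $\zeta$ if
\begin{equation}\label{eqHistory}
\left\Vert(\bra{d_\tau}\otimes\id)\Psi-c\,\psi_\tau\right\Vert\leq\zeta
\quad\text{for }0\leq\tau\leq n .
\end{equation}
Let $\Pi$ be a known projector and $a:=\Vert\Pi\psi_n\Vert$. Define $\mathcal G$ to act as the Grover iterate
$(2\proj{\psi_n}-\id)(\id-2\Pi)$
when the clock is in the state $d_n$, and as the identity when the clock is orthogonal to $d_n$.

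\begin{lemma}[Batched amplification]\label{lemBatch}
Let $m,\rho,r$ be positive integers with $ma\sqrt\rho\leq1/4$ and $mn\zeta\sqrt\rho\leq1/24$. Then $\Psi^{\otimes\rho}$ can be mapped to $(\mathcal G^m\Psi)^{\otimes\rho}$, up to error $\Ord{mn2^{-r}}$, with
\[
\mathrm{poly}(r)\cdot\tOrd{mn\left(1+\theta\sqrt\rho\right)}
\]
queries. The circuit does not depend on $a$.
\end{lemma}

\begin{proof}
\emph{One copy.}
For $\tau\in[n]$, let $G_\tau$ act as
\[
\ket{d_\tau}\bra{d_{\tau-1}}\otimes V_\tau+\ket{d_{\tau-1}}\bra{d_\tau}\otimes V_\tau^\dagger
\]
when the clock is in the span of $d_{\tau-1}$ and $d_\tau$, and as the identity otherwise. This is a reflection. It equals the known exchange of $d_{\tau-1}$ and $d_\tau$, conjugated by $V_\tau$ controlled on $d_\tau$. Thus it uses two weak queries of strength at most $\theta$. Define also the known reflections
\begin{align*}
G_0&:=\id-2\proj{d_0}\otimes(\id-\proj{\psi_0}),\\
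F&:=\id-2\proj{d_n}\otimes\Pi .
\end{align*}
The unitary $G_n\cdots G_1$ maps $d_0\otimes\phi$ to $d_n\otimes V_n\cdots V_1\phi$ for every $\phi$. It therefore conjugates $G_0$ to $\id-2\proj{d_n}\otimes(\id-\proj{\psi_n})$, and
\begin{equation}\label{eqIterate}
\mathcal G=G_n\cdots G_1G_0G_1\cdots G_nF .
\end{equation}

By Eq.~(\ref{eqHistory}), each $G_\tau$ with $\tau\geq1$ moves $\Psi$ by at most $3\zeta$, the reflection $G_0$ moves it by at most $2\zeta$, and $F$ by at most $2a+2\zeta$. Let $\xi$ be the state after any initial part of $m$ repetitions of Eq.~(\ref{eqIterate}). The triangle inequality gives $\Vert\xi-\Psi\Vert\leq2ma+m(6n+4)\zeta$. Hence
\begin{equation}\label{eqSparse}
\left\Vert\tfrac12(\id-G_\tau)\xi\right\Vert\leq2ma+12mn\zeta\leq\rho^{-1/2}.
\end{equation}

\emph{Many copies.}
The operators $F^{\otimes\rho}$ and $G_0^{\otimes\rho}$ are known. It remains to apply $G_\tau^{\otimes\rho}$ to $\xi^{\otimes\rho}$. The reflections on different copies commute. Label their joint eigenspaces by $z\in\{0,1\}^\rho$, where copy $k$ has eigenvalue $(-1)^{z_k}$. Then $G_\tau^{\otimes\rho}$ is the phase $(-1)^{|z|}$. By Eq.~(\ref{eqSparse}), the eigenspaces with $|z|>r$ have probability at most $\binom{\rho}{r+1}\rho^{-r-1}\leq1/(r+1)!$ in $\xi^{\otimes\rho}$.

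A controlled phase query to $z$ is implemented by swapping the addressed copy into a fixed register, applying a controlled $G_\tau$, and swapping back. This has strength at most $2\theta$. Fact \ref{factParity} applies $(-1)^{|z|}$ for all $|z|\leq r$ with $\mathrm{poly}(r)\sqrt\rho$ such queries. All of them concern the same round, so Fact \ref{factWeak} implements them with $\mathrm{poly}(r)\cdot\tOrd{1+\theta\sqrt\rho}$ calls to its oracle. The error on the ideal state $\xi^{\otimes\rho}$ is $\Ord{2^{-r}}$. Adding the costs and errors of the $2mn$ steps proves the claim.
\end{proof}

\subsection{A filter and its history state}\label{secFilter}

We now describe the circuit to be amplified. Consider $W$ rounds, where $W$ is a power of two, and an accuracy $\Delta<2W$ with $W=\Ord{\Lambda\Delta^2}$. Set $\theta:=2/\Delta$. Let $r$ be an integer that is a sufficiently large constant times $\ln(NW/\delta)$, where $\delta\leq1/2$ is the allowed failure probability. A quantity is \emph{negligible} if it is at most $\mathrm{poly}(N,W,r)\,2^{-\Omega(r)}$.

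Let known offsets $b_j\in[0,W]$, a center $y\in[0,2W]$, and a width $D\geq\Delta/2$ be given. Define
\[
u^{(t)}_j:=l^{(t)}_j+\frac{b_j-y}{W},\qquad v_j:=\sum_{t=1}^Wu_j^{(t)} ,
\]
so that $|v_j|\leq2W$. We regard $u^{(t)}$ as a diagonal operator. The aim is to find $j$ with $|v_j|<D$.

Let $h:=\lceil\log_2(4W/\Delta)\rceil$. List the scales $2^hD,2^{h-1}D,\dots,D$, each repeated $r$ times, as $D_1,\dots,D_P$ with $P=r(h+1)$. The filter starts from the uniform superposition over $j$ and $P$ qubits in the state $\ket0$. Let $Z_s$ be the Pauli $X$ on qubit $s$ times the projector onto all earlier qubits being $0$. Sweep $s$ applies the steps
\[
V_{s,t}:=\exp\left(iu^{(t)}\otimes Z_s/D_s\right),\qquad t=1,\dots,W .
\]
Each step is a known unitary times a weak query of strength at most $\theta$, and there are $n=PW$ steps. Let $\Pi$ project onto all $P$ qubits being $0$. In this branch, the amplitude of $j$ is multiplied by
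\[
f(v_j):=\prod_{k=0}^h\cos^r\left(\frac{v_j}{2^kD}\right).
\]
We need two properties.
\begin{itemize}
\item[(a)] If $|v|\leq D/\sqrt r$, then $f(v)\geq1-\frac12\sum_k4^{-k}\geq\frac13$.
\item[(b)] If $2^kD\leq|v|\leq2W$, then the factors with scales at least $2^kD$ have a product of absolute value at most $0.55^r$. Indeed, $2^hD\geq2W$, so at one of these scales the argument has absolute value in $[1,2)$.
\end{itemize}

A \emph{dyadic interval} is a set $\{k2^i+1,\dots,(k+1)2^i\}\subseteq[W]$. Call the order of the rounds \emph{balanced} if for all $j$ and all dyadic $I$
\begin{equation}\label{eqBalanced}
\left|\sum_{t\in I}l_j^{(t)}-\frac{|I|}{W}L_j\right|\leq\sqrt{r|I|}.
\end{equation}
By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, a uniformly random order is balanced except with probability $4NWe^{-2r}$.

\begin{lemma}[History state]\label{lemHistory}
There are a clock, a number $c$ with $1/c=\tOrd1$, and a state $\Psi$ with the following properties. If the order is balanced, then $\Psi$ is a history state of the filter with amplitude $c$ and negligible error. For $\rho\leq\mathrm{poly}(N,W)$, the state $\Psi^{\otimes\rho}$ can be prepared to negligible error with $\tOrd{W(1+\rho\theta)}$ queries.
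\end{lemma}

\begin{proof}
\emph{The state.}
For a sweep $s$ and a dyadic interval $I$, let $\psi_{s,I}$ be the state of the filter just before the steps of $I$ in that sweep. These steps multiply it by $e^{i\Phi_{s,I}}$, where
$\Phi_{s,I}:=\sum_{t\in I}u^{(t)}\otimes Z_s/D_s$. Define
\[
B:=2+\theta\sqrt{rW},\qquad w_I:=\min\left\{1,B\sqrt{|I|/W}\right\}.
\]
Note that $B=\tOrd1$ and $w_{[W]}=1$. Let
\[
\Psi:=\frac{\ket+}{\sqrt\Gamma}\otimes\sum_{s,I}\sum_{k=-r}^{r}w_I\ket{s,I,k}\otimes e^{ik\Phi_{s,I}/w_I}\psi_{s,I}.
\]
The dyadic intervals of one length contribute at most $B^2$ to $\sum_Iw_I^2$. The normalization is therefore
$\Gamma=P(2r+1)\sum_Iw_I^2=\tOrd1$.

\emph{The clock.}
If $|v_j|<2D_s$, then Eq.~(\ref{eqBalanced}) gives
\[
\frac1{D_s}\left|\sum_{t\in I}u_j^{(t)}\right|\leq\frac{2|I|}W+\theta\sqrt{r|I|}\leq B\sqrt{\frac{|I|}W}.
\]
By property (b), the part of $\psi_{s,I}$ in which $|v_j|\geq2D_s$ and all qubits before $s$ are $0$ has norm at most $0.55^r$. If one of those qubits is $1$, then $\Phi_{s,I}$ vanishes. Hence, when $w_I<1$, all but a negligible part of $\psi_{s,I}$ lies in the spectral subspace $|\Phi_{s,I}|\leq w_I$.

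For $w_I<1$, Lemma \ref{lemTrig} in Appendix \ref{appTrig} gives a bounded trigonometric polynomial $\sum_k\alpha_{I,k}e^{ik\varphi}$ that approximates $(e^{iw_I\varphi}-1)/w_I$ for $|\varphi|\leq1$. For $w_I=1$, take $e^{i\varphi}-1$ itself. In both cases $\sum_k|\alpha_{I,k}|^2=\Ord1$ and, up to negligible error,
\begin{equation}\label{eqIncrement}
\sum_k\alpha_{I,k}\,w_Ie^{ik\Phi_{s,I}/w_I}\psi_{s,I}=(e^{i\Phi_{s,I}}-\id)\psi_{s,I}.
\end{equation}
Let $\tau$ be the time after $t$ steps of sweep $s$. Partition $[t]$ into a family $\mathcal I$ of at most $1+\log_2W$ dyadic intervals, and set
\[
\bra{e_\tau}:=\bra{s,[W],0}+\sum_{I\in\mathcal I}\sum_k\alpha_{I,k}\bra{s,I,k}.
\]
For $\tau=0$, use $s=1$ and $\mathcal I=\emptyset$. The first term extracts the state at the start of the sweep, and the increments (\ref{eqIncrement}) telescope. Thus $(\bra+\bra{e_\tau}\otimes\id)\Psi$ equals $\psi_\tau/\sqrt\Gamma$ up to negligible error.

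All $e_\tau$ are known and have norm at most some $E=\Ord{\log2W}$. Add one basis vector on which $\Psi$ vanishes, and use it to pad every $e_\tau$ to norm exactly $E$. Then
$d_\tau:=\ket{\tau\bmod2}\otimes e_\tau/E$
is a clock, and Eq.~(\ref{eqHistory}) holds with $c=1/(E\sqrt{2\Gamma})$.

\emph{Preparation.}
Prepare $\rho$ copies of the known superposition of labels together with $\psi_0$, and go once through the steps $(s,t)$. Every copy whose label $(s',I,k)$ refers to an interval that starts later in the circuit receives $V_{s,t}$. This has total strength at most $\rho\theta$. Every copy with a label $(s,I,k)$ such that $t\in I$ receives $\exp(iku^{(t)}\otimes Z_s/(w_ID_s))$. At the end, each copy is in the state $\Psi$.

For the second kind of gate, note that a copy has given values $(s,I)$ with probability at most $w_I^2$. By a Chernoff bound, except with negligible amplitude, at most $6\rho w_I^2+r$ copies have these values, for all $(s,I)$. A known unitary controlled on the labels moves these copies into that many fixed registers. We apply the gates there and move the copies back. The strength is at most
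\[
(6\rho w_I^2+r)\,\frac{r\theta}{w_I}=\tOrd{\rho\theta+1},
\]
because $\theta/w_I\leq\theta\sqrt W=\tOrd1$. Only $1+\log_2W$ intervals contain $t$. By Fact \ref{factWeak}, each of the $PW$ steps costs $\tOrd{1+\rho\theta}$ queries.
\end{proof}

\subsection{Minimum finding and sampling}

Algorithm \ref{algBand} combines the two lemmas. It is the inner loop of the following theorem.

\begin{figure}
\begin{algorithm}[H]
\caption{Quantum search in a band}\label{algBand}
\begin{algorithmic}[1]
\Require Offsets $b_j$, center $y$, width $D\geq\Delta/2$.
\State $\rho\gets\lceil(N/\theta^2)^{1/3}\rceil$.
\For{$m=0$ and each power of two $m\leq\sqrt{N/\rho}$}
\For{$\lceil r/c^2\rceil$ trials}
\State Prepare $\Psi^{\otimes\rho}$ via Lemma \ref{lemHistory}.
\State If $m>0$, run the circuit of Lemma \ref{lemBatch}.
\State Measure $\proj{d_n}\otimes\Pi$ on every copy.
\State Measure $j$ in the first accepted copy, if any.
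\State Compute $v_j$ with $W$ queries.
\EndFor
\EndFor
\Ensure A measured $j$ with $|v_j|<D$, if there is one.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Minimum finding]\label{thmMin}
Let $W$ rounds be given as in Data Input \ref{inputLoss}, with total losses $L_j$. Let $b_j\in\mathbb R\cup\{\infty\}$ be known and not all infinite, and let $\Delta>0$ satisfy $W\leq8\Lambda\Delta^2$. An algorithm with a fixed schedule finds, with probability at least $1-\delta$, an index minimizing $L_j+b_j$ up to additive error $\Delta$. Its number of queries is
\begin{equation}\label{eqMinCost}
\tOrd{W\left(1+(N/\Delta)^{1/3}+\sqrt N/\Delta\right)}.
\end{equation}
\end{theorem}

\begin{proof}
Pad $W$ to a power of two with zero losses, and put the rounds in random order. We may assume that the order is balanced. Shift the offsets so that the smallest is $0$, and discard the indices with $b_j>W$, which cannot be minimal. The values $L_j+b_j$ now lie in $[0,2W]$. If $\Delta\geq2W$, any remaining index will do. Otherwise we are in the setting of Section \ref{secFilter}.

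\emph{Correctness of the search.}
Suppose that some $|v_j|\leq D/\sqrt r$. We claim that Algorithm \ref{algBand} returns an index, except with negligible probability. Property (a) gives $a\geq1/(3\sqrt N)$. If $a\sqrt\rho\geq1/4$, consider $m=0$. Otherwise consider the power of two $m$ with $1/8<ma\sqrt\rho\leq1/4$. It satisfies $m\leq\sqrt{N/\rho}$, and Lemma \ref{lemBatch} applies. In both cases, up to negligible error, each copy is accepted independently with probability
\[
c^2\sin^2\big((2m+1)\arcsin a\big)\geq\frac{c^2}{64\rho}.
\]
So a trial accepts some copy with probability $\Omega(c^2)$. The Grover iterate preserves the direction of $\Pi\psi_n$. By property (b), the amplitude for acceptance with $|v_j|\geq D$ is thus at most $0.55^r/a+\zeta$, which is negligible. The repetitions prove the claim. Other values of $m$ do no harm, since every output is checked.

\emph{Correctness of the minimum.}
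Maintain a lower bound $y$ on all values, and the value $y'$ of a known index. Start with $y=0$ and any index. While $y'-y>\Delta$, run the search with center $y$ and width $D=(y'-y)/2$. If it returns an index, that index supplies a new $y'<y+D$. Otherwise no value lies in $[y,y+D/\sqrt r]$, and we increase $y$ by $D/\sqrt r$. Each step multiplies $y'-y$ by at most $1-1/(2\sqrt r)$, so $\tOrd1$ steps suffice. The total failure probability is negligible, hence at most $\delta$.

\emph{Query count.}
There are $\tOrd1$ trials in all, each with
\[
\tOrd{W\left(1+\rho\theta+\sqrt{N/\rho}+\theta\sqrt N\right)}
\]
queries. Our choice of $\rho$ gives Eq.~(\ref{eqMinCost}). The schedule of a search does not depend on $b$, $y$, or $D$. Running the maximal number of searches, with idle queries where necessary, makes the whole schedule fixed.
\end{proof}

Random offsets turn minimum finding into sampling, by the well-known Gumbel trick.

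\begin{lemma}[Gibbs sampling]\label{lemGibbs}
Let $\eta^2W\leq8\Lambda$. A Gibbs sample of rate $\eta$ for $W$ rounds can be drawn to total variation error $\delta$, with a fixed schedule and
$\tOrd{W(1+(\eta N)^{1/3}+\eta\sqrt N)}$ queries.
\end{lemma}

\begin{proof}
Draw independent standard exponential variables $E_j$ and set $b_j=\eta^{-1}\ln E_j$. The variables $Y_j:=e^{\eta(L_j+b_j)}$ are exponential with rates $e^{-\eta L_j}$, so their minimizer is a Gibbs sample. Let $\nu$ be the sum of the rates and $q:=\ln(3/\delta)$. Except with probability $\delta/3$, we have $\min_jY_j\leq q/\nu$. The number of $j$ with $Y_j\leq eq/\nu$ is a sum of independent indicators with mean at most $eq$. Except with probability $\delta/3$, it is $\Ord q$.

Hence only $\Ord q$ values $L_j+b_j$ lie within $1/\eta$ of the minimum. Apply Theorem \ref{thmMin} that many times with $\Delta=1/\eta$ and total failure probability $\delta/3$, giving offset $\infty$ to the indices already found. Until the minimizer appears, each call returns a new one of these $\Ord q$ indices. So the minimizer does appear, and we identify it by reading all losses of the returned indices.
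\end{proof}

\section{Quantum Hedge algorithm and applications}

\begin{theorem}[Quantum Hedge]\label{thmHedge}
Let $\gamma>0$ be a constant. Given Data Input \ref{inputLoss}, there are algorithms with fixed schedules that achieve the following on every loss sequence fixed in advance.
\begin{itemize}
\item[(i)] Regret at most $\sqrt{T\Lambda/2}+1$ with
\[
\tOrd{T^\gamma\left(T+N^{1/3}T^{5/6}+\sqrt{NT}\right)}
\]
queries.
\item[(ii)] For $3\sqrt{\Lambda/T}\leq\epsilon\leq1$, regret at most $\epsilon T$ with $\tOrd{\epsilon^{-2\gamma}C(N,\epsilon)}$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), run Algorithm \ref{algHedge} with $W=T$, $\eta=\sqrt{8\Lambda/T}$, and $K=\lceil8\Lambda^2T^{\gamma/2}\rceil$. With exact samples, Theorem \ref{thmClassical} gives regret $\sqrt{T\Lambda/2}$. It also shows that Lemma \ref{lemGibbs} applies to every sample. We draw the samples with total variation error $1/T$ altogether, which adds at most $1$ to the regret.

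Each level of recursion divides the window length by at least $K/2\geq T^{\gamma/2}$. The depth is thus at most $2/\gamma$, and every rate is at most $(2\Lambda)^{2/\gamma}\eta=\tOrd{T^{-1/2}}$. A call on $W$ rounds draws at most $2K^2$ samples and reads at most $(2K+1)W$ individual losses. Apart from its recursive calls, it therefore uses
\[
\tOrd{K^2W\left(1+N^{1/3}T^{-1/6}+\sqrt{N/T}\right)}
\]
queries. The windows of one level are disjoint, so their lengths sum to at most $T$. This proves (i).

For (ii), split the rounds into $T'=\lceil T/k\rceil$ groups of length $k=\lfloor\epsilon^2T/(9\Lambda)\rfloor\geq1$, padding with zero losses. Select a uniformly random round from each group. Run (i) on the selected rounds, and hold each of its choices for the whole group. The choice for a group is independent of the round selected there. The regret is thus at most
$k(\sqrt{T'\Lambda/2}+1)\leq3\sqrt{kT\Lambda}\leq\epsilon T$.
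The query count follows from $T'=\Ord{\Lambda/\epsilon^2}$.
\end{proof}

Next we consider the learning task of the Sparsitron \cite{KM17,RHR21}. We use the Frank--Wolfe method, as Chen and de Wolf \cite{CdW23} did for the Lasso with a joint oracle.

\begin{cor}[Generalized linear models]\label{corGLM}
Let $(X,Y)\in[-1,1]^N\times[0,1]$ satisfy $\E[Y|X]=\sigma(w\cdot X)$. Here $\sigma:\mathbb R\to[0,1]$ is known, non-decreasing, and $1$-Lipschitz, and $\Vert w\Vert_1\leq\lambda$ for a known $\lambda\geq1$. Let $\epsilon,\delta\in(0,1/2)$. Take $T=\Ord{\lambda^2\ln(N/\delta)/\epsilon^2}$ independent examples, with classical labels and a separate oracle for each feature vector. With probability $1-\delta$, one can find $v$ with
$\E(\sigma(v\cdot X)-\sigma(w\cdot X))^2\leq\epsilon$
using $\tOrd{(\lambda^2/\epsilon)\,C(N,\epsilon/\lambda)}$ queries. For $N\geq(\lambda/\epsilon)^4$ this is $\tOrd{\lambda^3\sqrt N/\epsilon^2}$.
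\end{cor}

\begin{proof}
Let $J(v):=\E[\int_0^{v\cdot X}(\sigma(z)-Y)\,dz]$, and let $\widehat J$ be its empirical version. Since $\sigma$ is monotone and $1$-Lipschitz, the squared error is at most $2(J(v)-J(w))$. The loss is $1$-Lipschitz in $v\cdot X$. For a suitable constant in $T$, the Rademacher bound for linear predictors \cite{KST08} gives $|\widehat J-J|\leq\epsilon/8$ on the $\ell_1$-ball of radius $\lambda$, with probability $1-\delta/2$.

The function $\widehat J$ is convex, with curvature constant at most $4\lambda^2$ on this ball. If each linear subproblem is solved to error $\epsilon/8$, the Frank--Wolfe recursion \cite{Jag13} leaves an optimization error of at most $\epsilon/8+8\lambda^2/(k+2)$ after $k$ steps. Thus $\Ord{\lambda^2/\epsilon}$ steps give $J(v)-J(w)\leq\epsilon/2$.

We read each selected feature on all examples, so the residuals $g_t=\sigma(v\cdot x^{(t)})-y^{(t)}$ are known. A subproblem is then an instance of Theorem \ref{thmMin} with $2N$ strategies, losses $(1\pm g_tx_j^{(t)})/2$, and $\Delta=\epsilon T/(16\lambda)$. It costs $\tOrd{C(N,\epsilon/\lambda)}$ queries.
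\end{proof}

\section{Lower bounds}

Let $\mu_0$ be the distribution under which all losses are independent fair bits. For $j\in[N]$, let $\mu_j$ be the same, except that the losses of strategy $j$ have mean $1/2-\epsilon$. The number of rounds is arbitrary.

\begin{theorem}[Lower bound]\label{thmLower}
Let $0<\epsilon\leq1/4$. Suppose an algorithm makes at most $Q$ queries to Data Input \ref{inputLoss} and, for each $j\in[N]$, outputs $j$ with probability at least $2/3$ under $\mu_j$. Then:
\begin{itemize}
\item[(i)] $Q=\Omega(\epsilon^{-2})$.
\item[(ii)] $Q=\Omega(\sqrt N/\epsilon)$. This also holds for a joint oracle.
\item[(iii)] If the schedule is fixed, $Q=\Omega(N^{1/3}\epsilon^{-5/3}\Lambda^{-2/3})$.
\end{itemize}
\end{theorem}

The idea for (iii) is that a short stretch of the algorithm touches too few rounds to tell the good strategy from the others. Its progress is then limited by the information that was stored beforehand.

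\begin{proof}
Under $\mu_0$, the output equals $j$ with probability $1/N\leq1/2$ on average over $j$. The total variation distance between the outputs under $\mu_0$ and $\mu_j$ is therefore at least $1/6$ on average.

\emph{Part (i).}
In order of first use, the at most $Q$ queried loss vectors are independent and identically distributed. Each has relative entropy at most $4\epsilon^2$ between $\mu_j$ and $\mu_0$. Pinsker's inequality gives $\epsilon\sqrt{2Q}\geq1/6$, that is, $\epsilon^2Q\geq1/72$.

\emph{Purification.}
Make the algorithm unitary, and store each loss in a data qubit that controls the oracle. Under $\mu_0$, these qubits start in $\ket+$. Let $\Xi_q$ be the resulting state after $q$ queries. Define
\[
\Mul:=\mathrm{diag}\left(\sqrt{1+2\epsilon},\sqrt{1-2\epsilon}\right),
\]
and let $\Rot$ be the real rotation with $\Rot\ket+=\Mul\ket+$. Then $\Vert\Rot-\id\Vert\leq2\epsilon$. For a set $A$ of rounds, let $\Mul_{A,j}$ and $\Rot_{A,j}$ apply these operators to the data qubits $(t,j)$ with $t\in A$. We omit $A$ when it contains all rounds.

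The unitary $\mathcal U$ of the algorithm commutes with every $\Mul_{A,j}$. So the final state under $\mu_j$ is $\Mul_j\Xi_Q=\mathcal U\Rot_j\Xi_0$. The state $\Rot_j\Xi_Q$ has the same output distribution as $\Xi_Q$. With $e_j:=\Vert[\mathcal U,\Rot_j]\Xi_0\Vert$, it follows that
\begin{equation}\label{eqProgress}
\frac1N\sum_je_j\geq\frac16 .
\end{equation}
If $\mathcal U$ is cut into consecutive pieces $\mathcal V$, then
\begin{equation}\label{eqHybrid}
e_j\leq\sum_{\mathcal V}\Vert[\mathcal V,\Rot_j]\,\Xi_{\mathcal V}\Vert ,
\end{equation}
where $\Xi_{\mathcal V}$ is the state under $\mu_0$ before the piece.

\emph{Part (ii).}
Let $\Pi_j$ project the strategy register of a query $O$ onto $j$. For any $A$, the commutator $[O,\Rot_{A,j}]$ commutes with $\Pi_j$ and vanishes outside its range. Its norm is at most $4\epsilon$, since for each $t$ the query involves one data qubit of strategy $j$. This remains true if $t$ is in superposition. Take single queries as the pieces in Eq.~(\ref{eqHybrid}). Since $\sum_j\Vert\Pi_j\Xi\Vert\leq\sqrt N$ for a unit vector $\Xi$, Eq.~(\ref{eqProgress}) yields $4\epsilon Q/\sqrt N\geq1/6$.

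\emph{Part (iii).}
Let $W:=\lceil1/(\epsilon^2\Lambda)\rceil$. We first show that for every fixed set $A$ with $|A|\leq W$ and every $q\leq Q$,
\begin{equation}\label{eqStored}
\sum_j\Vert(\Rot_{A,j}-\Mul_{A,j})\Xi_q\Vert^2\leq100\,\epsilon Q .
\end{equation}
The operator $\Mul_{A,j}^2$ multiplies by the likelihood ratio $\mathcal L_j$ of the rounds in $A$. Under $\mu_0$,
\[
\E\,\mathcal L_j^{\Lambda}\leq\cosh(2\epsilon\Lambda)^W\leq e^{2\epsilon^2\Lambda^2W}.
\]
If $\epsilon^2\Lambda\leq1$, this gives
$\E\max_j\mathcal L_j\leq N^{1/\Lambda}e^{2\epsilon^2\Lambda W}\leq e^5$.
Otherwise $W=1$ and $\mathcal L_j\leq2$, so the same bound holds. For every state $\Xi$ of the run under $\mu_0$, we obtain
\[
\sum_j\Vert\Pi_j\Mul_{A,j}\Xi\Vert^2\leq\E\max_j\mathcal L_j\leq e^5 .
\]

Both $\Rot_{A,j}\Xi$ and $\Mul_{A,j}\Xi$ are unit vectors. Their inner product starts at $1$ and is unchanged by known unitaries. A query $O$ changes it by
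\begin{multline*}
\left|\bra\Xi(O^\dagger\Rot_{A,j}^\dagger O-\Rot_{A,j}^\dagger)\Mul_{A,j}\ket\Xi\right|\\
\leq4\epsilon\,\Vert\Pi_j\Xi\Vert\,\Vert\Pi_j\Mul_{A,j}\Xi\Vert .
\end{multline*}
By the Cauchy--Schwarz inequality, these changes sum over $j$ to at most $4e^{5/2}\epsilon$. As $8e^{5/2}<100$, Eq.~(\ref{eqStored}) follows.

Now condition on the schedule, and cut the algorithm into $\lceil Q/W\rceil$ pieces of at most $W$ queries. A piece $\mathcal V$ uses a fixed set $A$ of at most $W$ rounds. It commutes with the rotations of all other rounds and with $\Mul_{A,j}$. Hence
\begin{align*}
\Vert[\mathcal V,\Rot_j]\Xi\Vert
&=\Vert[\mathcal V,\Rot_{A,j}-\Mul_{A,j}]\Xi\Vert\\
&\leq\Vert(\Rot_{A,j}-\Mul_{A,j})\Xi\Vert\\
&\quad+\Vert(\Rot_{A,j}-\Mul_{A,j})\mathcal V\Xi\Vert .
\end{align*}
By Eq.~(\ref{eqStored}), the average over $j$ is at most $20\sqrt{\epsilon Q/N}$. This bound is the same for every schedule, so Eqs.~(\ref{eqProgress}) and (\ref{eqHybrid}) give
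\[
\frac16\leq20\left(1+\epsilon^2\Lambda Q\right)\sqrt{\frac{\epsilon Q}N}.
\]
By (i), $1+\epsilon^2\Lambda Q\leq73\epsilon^2\Lambda Q$. Solving for $Q$ proves (iii).
\end{proof}

\begin{cor}[Hedging]\label{corLower}
Let $0<\epsilon\leq1/16$. An algorithm with Data Input \ref{inputLoss} and regret at most $\epsilon T$ on every loss sequence needs $\Omega(\epsilon^{-2}+\sqrt N/\epsilon)$ queries. With a fixed schedule it needs $\Omega(C(N,\epsilon)/\Lambda^{2/3})$ queries. With a joint oracle it still needs $\Omega(\sqrt N/\epsilon)$ queries.
\end{cor}

\begin{proof}
Use $\mu_j$ with bias $4\epsilon$. The choice $j^{(t)}$ is independent of $l^{(t)}$, so the regret is at least $4\epsilon\sum_t\Pr[j^{(t)}\neq j]$. The choice in a uniformly random round thus equals $j$ with probability at least $3/4$. Apply Theorem \ref{thmLower}.
\end{proof}

Taking $\epsilon=\Theta(\sqrt{\Lambda/T})$, for $T$ above a constant multiple of $\Lambda$, matches Theorem \ref{thmHedge} (i) up to the factor $\tOrd{T^\gamma}$.

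\begin{cor}[Best-arm identification]\label{corArm}
Let the loss vectors be independent and identically distributed, with one mean smaller than all others by at least a known $\epsilon\leq1/4$. With Data Input \ref{inputLoss} and a fixed schedule, the query complexity of finding this index with probability $2/3$ is $\widetilde\Theta(C(N,\epsilon))$. If $N\geq\epsilon^{-4}$, it is $\widetilde\Theta(\sqrt N/\epsilon)$ with or without a restriction on the schedule.
\end{cor}

\begin{proof}
With $W=\Theta(\Lambda/\epsilon^2)$ rounds, all empirical means are accurate to $\epsilon/4$ with probability $5/6$. Theorem \ref{thmMin} with $\Delta=\epsilon W/4$ and $\delta=1/6$ then finds the best index. The lower bounds are those of Theorem \ref{thmLower}.
\end{proof}

\section{Discussion and Conclusion}

For expected regret against losses fixed in advance, separate oracles do not force a query slowdown in $T$. Once $N\geq T^2$, they are almost as useful as a joint oracle, and the cost is close to the square root of the size of the loss table. For $\sqrt T<N<T^2$ and fixed schedules, the cost is $N^{1/3}T^{5/6}$ up to the factors above. The algorithm and the lower bound give the same explanation for this term. In both, $Q$ queries store useful information about roughly $\epsilon Q$ strategies, and each pass through the data then gains an amplitude of about $\sqrt{\epsilon Q/N}$.

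Several questions remain. Our algorithm stores many copies of a history state, and we have not made its gate count match its query count. The proof of the middle lower bound uses that the set $A$ is independent of the data, and we do not know whether choosing rounds by measurement helps in that range. The factor $T^\gamma$ comes only from the classical recursion, whose analysis also uses that the losses do not react to the player. Finally, Lemma \ref{lemBatch} applies to any circuit of weak queries with a suitable history state, and may be useful for other searches over data that are split among many oracles.

\appendix

\section{Quantum subroutines}\label{appSub}

The first subroutine is the simulation of fractional queries. We include the argument for the form used here.

\begin{fact}[Weak queries \cite{CGM09,BCC14,BCC15}]\label{factWeak}
A circuit of known unitaries and weak queries to round $t$ with total strength $\sigma$ can be implemented to error $\xi$ with $\Ord{(1+\sigma)\log((2+\sigma)/\xi)}$ calls to $U_t$.
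\end{fact}

\begin{proof}
Splitting gates if necessary, cut the circuit into $\Ord{1+\sigma}$ segments of strength at most $1/2$. Expand all exponentials in a segment. This gives a linear combination, of total weight at most $e^{1/2}<2$, of products of known unitaries and contractions $H_t\otimes Z/\Vert Z\Vert$. Products with more than $k$ contractions have total weight at most $2^{-k}$ and are dropped. A contraction is a block of a unitary that computes $l_j^{(t)}$, applies a known operation, and uncomputes. All remaining products can therefore share the same $2k$ calls to $U_t$. Their linear combination encodes half the segment as a block, and one round of robust oblivious amplitude amplification \cite{BCC15} implements the segment to error $\Ord{2^{-k}}$. Choose $k=\Ord{\log((2+\sigma)/\xi)}$.
\end{proof}

\begin{fact}[Parity of a sparse string]\label{factParity}
Given controlled phase queries to $z\in\{0,1\}^\rho$ with $|z|\leq r$, the phase $(-1)^{|z|}$ can be applied to error $2^{-r}$ with $\mathrm{poly}(r)\sqrt\rho$ queries.
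\end{fact}

\begin{proof}
List the ones of $z$ by $r$ Grover searches \cite{BHMT02}, each excluding the positions already found and each with failure probability $2^{-Cr}$ for a large constant $C$. Run this coherently, apply the sign, and uncompute.
\end{proof}

\section{A trigonometric approximation}\label{appTrig}

\begin{lemma}\label{lemTrig}
Let $0<w\leq1$ and $g(\varphi):=(e^{iw\varphi}-1)/w$. For every integer $r\geq1$, there is $p(\varphi)=\sum_{k=-r}^r\alpha_ke^{ik\varphi}$ with $|p|\leq4\pi$ on $\mathbb R$ and $|p-g|=\Ord{2^{-r}}$ on $[-1,1]$, uniformly in $w$. In particular, $\sum_k|\alpha_k|^2\leq16\pi^2$.
\end{lemma}

\begin{proof}
Let $u\in[-\pi,\pi]$ have density proportional to $\cos^{2r}(u/2)$, a trigonometric polynomial of degree $r$. Then $\Pr[|u|>2]=\Ord{\sqrt r\cos^{2r}1}=\Ord{2^{-r}}$. Set $\kappa:=\E\cos(wu)$. We have $\kappa\geq\E\cos u=r/(r+1)\geq1/2$ and $0\leq(1-\kappa)/w\leq\pi$.

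Let $\bar g$ be the periodic extension of $g$ from $[-\pi,\pi)$, and define
\[
p(\varphi):=\frac1\kappa\left(\E\,\bar g(\varphi-u)+\frac{1-\kappa}w\right).
\]
This is a trigonometric polynomial of degree at most $r$. Since $|g(\varphi)|\leq|\varphi|$, it is bounded by $4\pi$. For $|\varphi|\leq1$ and $|u|\leq2$, the functions $\bar g$ and $g$ agree at $\varphi-u$. Replacing $\bar g$ by $g$ thus changes $p(\varphi)$ by $\Ord{2^{-r}}$. The result is exactly $g(\varphi)$, because $\E\,g(\varphi-u)=(\kappa e^{iw\varphi}-1)/w$. The last claim is Parseval's identity.
\end{proof}

\end{document}
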